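\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\co}{\overline{\mathrm{co}}\,}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Law}{Law}

\newtheorem{rmk}{Remark}
\newtheorem{Def}{Definition}
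\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{hypF}{Hypotheses (F)}
\newtheorem*{hypS}{Hypotheses (S)}
\newtheorem*{hypB}{Hypotheses (B)}

\title{Sharp Rates for the Lipschitz Approximation of \\ Differential Inclusions in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article, we estimate the distance between the solution sets of the two kinds of differential inclusions used in mean-field control: the pointwise one, whose velocities are merely Borel, and the functional one, with velocities that are $L$-Lipschitz in space. The right-hand side is non-local and Lipschitz, with compact convex values of bounded diameter, and initial measures have compact support. For data of finite entropy, the distance is $O(1/L)$. This follows from a Filippov estimate whose constant does not depend on $L$, and no time-continuous system offering a choice of velocities on the initial support has a better rate. For Frostman data and systems actuated through a controllable linear structure, the optimal rate is $\log L/L$. Finally, for Bolza problems with Lipschitz data, a compact convex control set and finite initial entropy, the worst-case loss caused by $L$-Lipschitz feedbacks is of order $1/L$ for control-affine dynamics with costs convex in the control, and of order $1/\sqrt L$ in general.
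\end{abstract}


\section{Introduction}

A large population of identical agents is commonly represented by a curve of probability measures solving a continuity equation. When the agents are controlled, each of them chooses its velocity in a set which depends on its own state and on the whole population. This leads to the system
\begin{equation}
\label{eq:Intro}
\partial_t \mu(t) + \Div\big(v(t)\mu(t)\big) = 0, \qquad v(t,x) \in F(t,\mu(t),x).
\end{equation}

Two theories have grown around \eqref{eq:Intro}. In the \textit{pointwise} one \cite{CMP,JMQ}, the field $v$ is any Borel selection, and solutions are superpositions of individual trajectories. This is the model obtained as the limit of control problems with finitely many agents \cite{CLOS,FLOS}. Its velocities, however, need not determine the motion, and so may be unusable as feedback laws. In the \textit{functional} theory of Bonnet and Frankowska \cite{BF20,BF21,BF24}, one selects at each time a whole vector field. Under an a priori Lipschitz bound $L$ on these fields, imposed already in \cite{FS}, the dynamics is well posed and the main theorems on differential inclusions carry over to Wasserstein spaces.

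The bound $L$ is usually not part of the model, so one needs to know how much is lost by imposing it. For some coercive problems optimal controls are Lipschitz by themselves \cite{BR}, but we are not aware of a published estimate for general systems. Let $\Delta_L(\mu^0)$ be the Hausdorff distance, for the uniform $W_1$-metric, between the two sets of solutions starting from a compactly supported measure $\mu^0$. Assuming that $F$ is Lipschitz in $(\mu,x)$, with compact convex values of bounded diameter, we prove the following.
\begin{itemize}
\item If $\mu^0$ has finite entropy, then $\Delta_L(\mu^0) = O(1/L)$ (Theorem \ref{thm:Filippov}). No controllability is needed, and the values of $F$ may have empty interior and varying dimension.
\item If $F$ is continuous in time and $F(0,\mu^0,\cdot)$ is not single-valued on $\supp(\mu^0)$, then $\Delta_L(\mu^0) \geq c/L$ for some $c>0$ and all large $L$ (Theorem \ref{thm:Lower}). For data of finite entropy, the rate is thus exactly $1/L$ for \textit{every} such system.
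\item If $\mu^0$ only satisfies a Frostman condition and the system is fully actuated, or more generally actuated through a controllable linear structure, then $\Delta_L(\mu^0) = O(\log L/L)$. The logarithm is necessary for some of these measures (Theorem \ref{thm:Singular}).
\end{itemize}
For Bolza problems with Lipschitz data, a compact convex control set and finite initial entropy, the same method gives the worst-case loss in value. It is of order $1/L$ when the dynamics is affine and the cost convex in the control, and of order $1/\sqrt{L}$ in general (Theorem \ref{thm:Bolza} and Proposition \ref{prop:Sharp}).

The natural attempt is to mollify the measure and its momentum at scale $1/L$, as in \cite[Section 8.1]{AGS}. This changes the initial datum and, when $F$ depends on $(\mu,x)$, it violates the constraint. Correcting these errors with the Filippov estimates of \cite{BF21,BF24} multiplies them by $e^{LT}$. Our main tool is a Filippov estimate in which this factor is absent. We sample finitely many agents from the reference curve, and let each particle average their controls with weights given by an entropic optimal transport plan. The transport cost may then grow quickly, but its growth is cancelled by the decay of the entropy of the solution.

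Steering along an optimal plan is the extremal shift rule of Krasovskii and Subbotin, which was brought to Wasserstein spaces by Averboukh \cite{Av}. Entropic plans were used as feedbacks, and their cost as a Lyapunov function, by Ito and Kashima \cite{IK} in order to drive finitely many agents to fixed targets. Repeated recoupling of a measure with a particle system also underlies the work of Munoz \cite{Munoz} on stochastic mean-field limits. Our Lyapunov function is the value of a static Schr\"odinger problem \cite{Leonard}. What we add is the cancellation just described, for a cost whose linear growth keeps the feedback $L$-Lipschitz.

\medskip

Section \ref{section:Preli} gathers the known results that we use. In Section \ref{section:DiffInc}, we prove the uniform Filippov estimate and compare the two kinds of inclusions. Section \ref{section:OCP} deals with Bolza problems, and Section \ref{section:Example} with an evacuation model.


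\section{Preliminaries}
\label{section:Preli}

Our general references are \cite{AGS} for optimal transport and \cite{AF} for set-valued analysis.

We write $\Pcal(K)$ for the Borel probability measures on $K$, and $\Pcal_c(\R^d)$ for those on $\R^d$ with compact support. The latter set carries the Wasserstein distance $W_1$, and $\M_1(\mu) := \int |x| \dd\mu(x)$. Balls $B(x,r)$ are closed. The \textit{entropy} of $\mu \in \Pcal_c(\R^d)$ is $\Ent(\mu) := \int \varrho\log\varrho \dd x$ if $\mu$ has a density $\varrho$, and $+\infty$ otherwise. Its positive part is $\Ent_+(\mu)$. By Jensen's inequality,
\begin{equation}
\label{eq:Gibbs}
\Ent(\mu) + \int \phi \dd\mu \geq -\log \int_{\R^d} e^{-\phi(x)} \dd x
\end{equation}
for every continuous $\phi$. The same inequality holds on $\Z^d$ with the counting measure.

Solutions of the continuity equation
\begin{equation}
\label{eq:CE}
\partial_t \mu(t) + \Div\big(v(t)\mu(t)\big) = 0
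\end{equation}
are continuous curves $\mu : [0,T] \to \Pcal_c(\R^d)$ satisfying it in the sense of distributions. Velocity fields are always Borel and \textit{sublinear}, meaning that $|v(t,x)| \leq m(1+|x|+\M_1(\mu(t)))$ for some constant $m$. By the superposition principle \cite[Section 3]{AC}, for each solution there is a random integral curve $y(\cdot)$ of $v$ with $\Law(y(t)) = \mu(t)$ for all $t$. If $\mu(0) \in \Pcal(B(0,r))$, Gr\"onwall's lemma bounds the positions and speeds of these curves in terms of $r,m,T$ only.

\begin{lem}
\label{lem:Sample}
Let $\mu(\cdot)$ solve \eqref{eq:CE}, let $q : [0,T]\times\R^d \to \R$ be Borel and locally bounded, and let $\delta>0$. There exist $N \geq 2$ and integral curves $y_1,\dots,y_N$ of $v$ starting in $\supp(\mu(0))$, such that $\mu_N(t) := \frac1N\sum_j \delta_{y_j(t)}$ satisfies
\begin{equation*}
\sup_{t \in [0,T]} W_1(\mu_N(t),\mu(t)) \leq \delta, \qquad \Big| \int_0^T\!\!\int q(t,\cdot) \dd\big(\mu_N(t)-\mu(t)\big) \dd t \Big| \leq \delta.
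\end{equation*}
\end{lem}

\begin{proof}
Take independent copies of $y(\cdot)$. They lie in a compact subset of $C^0([0,T],\R^d)$, on which their empirical measures converge almost surely in $W_1$ to $\Law(y(\cdot))$. The second bound follows from the law of large numbers.
\end{proof}

We shall use the next two results from the Cauchy--Lipschitz theory. For the first, see \cite{AC,BF21}. Formula \eqref{eq:Liouville} is Liouville's formula for the Jacobian of the flow, integrated against $\mu^0$.

\begin{thm}
\label{thm:WellPosed}
Let $v : [0,T]\times\Pcal_c(\R^d)\times\R^d \to \R^d$ be Borel in $t$, with $|v(t,\mu,x)| \leq m(1+|x|+\M_1(\mu))$. Suppose that for each compact $K$ it is Lipschitz on $\Pcal(K)\times K$, uniformly in $t$. Then \eqref{eq:CE} with velocity $v(t,\mu(t),\cdot)$ has a unique solution starting from any $\mu^0 \in \Pcal_c(\R^d)$, and this solution is the image of $\mu^0$ under the flow. If $\Ent(\mu^0)<+\infty$, then
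\begin{equation}
\label{eq:Liouville}
\Ent(\mu(t)) = \Ent(\mu^0) - \int_0^t\!\!\int \Div_x v(s,\mu(s),x) \dd\mu(s)(x) \dd s.
\end{equation}
\end{thm}

The second combines the Relaxation theorem of Bonnet and Frankowska with their correspondence between inclusions and control systems, see \cite[Theorem 5 and Proposition 2]{BF20} and the full proofs in \cite{BF21}.

\begin{thm}
\label{thm:Relax}
Let $\Ucal$ be a compact metric space. Let $v(t,\mu,u,x)$ be continuous in $u \in \Ucal$ and satisfy the assumptions of Theorem \ref{thm:WellPosed} uniformly in $u$. Suppose that $\mu(\cdot)$ solves \eqref{eq:CE} with a velocity which belongs at each time to $\co\{v(t,\mu(t),u,\cdot) : u \in \Ucal\}$, the closure being for locally uniform convergence. Then $\mu(\cdot)$ is a uniform $W_1$-limit of solutions starting from $\mu(0)$ and generated by measurable controls $u : [0,T] \to \Ucal$.
\end{thm}

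Finally, let $d_H$ be the Hausdorff distance. For a non-empty compact convex set $K \subset \R^d$ and $p \in \R^d$, let $\Pi(K,p)$ be the Steiner point of $K \cap B(p,2\dist(p,K))$. By \cite[Section 9.4]{AF}, there is a dimensional constant $c_d \geq 1$ such that
\begin{equation}
\label{eq:Steiner}
\begin{gathered}
\Pi(K,p) \in K, \qquad |\Pi(K,p)-p| \leq 2\dist(p,K), \\
|\Pi(K,p)-\Pi(K',p')| \leq c_d\big(d_H(K,K')+|p-p'|\big).
\end{gathered}
\end{equation}


\section{Pointwise and functional differential inclusions}
\label{section:DiffInc}

Throughout this section, we fix a set-valued map $F : [0,T]\times\Pcal_c(\R^d)\times\R^d \rightrightarrows \R^d$.

\begin{hypF}
There is $\ell>0$ such that the following holds for all $t,\mu,\nu,x,y$.
\begin{enumerate}
\item[$(i)$] The set $F(t,\mu,x)$ is non-empty, compact and convex, and it is a Borel function of $t$ for $d_H$.
\item[$(ii)$] $\diam F(t,\mu,x) \leq \ell$ and $F(t,\delta_0,0) \subset B(0,\ell)$.
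\item[$(iii)$] $d_H\big(F(t,\mu,x),F(t,\nu,y)\big) \leq \ell\big(W_1(\mu,\nu)+|x-y|\big)$.
\end{enumerate}
\end{hypF}

\begin{Def}
The set $\Scal(\mu^0)$ of \textnormal{pointwise solutions} consists of the curves starting from $\mu^0 \in \Pcal_c(\R^d)$ which solve \eqref{eq:CE} for a Borel field with $v(t,x) \in F(t,\mu(t),x)$ for all $(t,x)$. The subset $\Scal_L(\mu^0)$ of \textnormal{functional solutions} is obtained by requiring that $v(t) \in V_L(t,\mu(t))$ for almost every $t$, where
\begin{equation*}
V_L(t,\mu) := \big\{ v \in C^0(\R^d,\R^d) ~\text{s.t.}~ \Lip(v) \leq L ~\text{and}~ v(x) \in F(t,\mu,x) ~\text{for all}~ x \big\}.
\end{equation*}
The \textnormal{gap} between these sets is
\begin{equation*}
\Delta_L(\mu^0) := \sup_{\mu(\cdot) \in \Scal(\mu^0)} ~ \inf_{\nu(\cdot) \in \Scal_L(\mu^0)} ~ \sup_{t \in [0,T]} W_1(\mu(t),\nu(t)).
\end{equation*}
\end{Def}

Imposing the constraint only $\mu(t)$-almost everywhere gives the same set $\Scal(\mu^0)$, as one can project $v$ onto $F$. In the notation of \cite{BF20}, $\Scal_L(\mu^0)$ is the solution set of $\partial_t\mu(t) \in -\Div(V_L(t,\mu(t))\mu(t))$.

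\begin{rmk}
Let $V_L'(t,\mu)$ consist of the fields $x \mapsto \Pi\big(F,\Pi(F,0)+u(x)\big)$, where $F = F(t,\mu,x)$ and $u : \R^d \to B(0,\ell)$ is $L$-Lipschitz. This map satisfies hypotheses \textnormal{(D)} of \cite{BF20}. Moreover $V_L \subset V'_{CL} \subset V_{C^2L}$ for $L \geq 1$, with $C$ depending on $d,\ell$. The rates below therefore also hold for inclusions which fit exactly in the framework of \cite{BF20}.
\end{rmk}

Some assumption on $\mu^0$ is needed for the gap to be small. If $F \equiv [-1,1]$ and $\mu^0 = \delta_0$, then functional solutions remain Dirac masses, whereas $\frac12(\delta_{-t}+\delta_t)$ is a pointwise solution.


\subsection{A uniform Filippov estimate}

We first show how a diffuse measure can follow finitely many agents. Given $k \geq 1$, set
\begin{equation*}
c(z) := \sqrt{1+k^2|z|^2}, \qquad \text{so that} \qquad k|z| \leq c(z) \leq 1+k|z|, \quad |\nabla c| \leq k.
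\end{equation*}
For $y \in (\R^d)^N$ and $\psi \in \R^N$, write $c_j(x) := c(x-y_j)$ and define the weights
\begin{equation}
\label{eq:Weights}
\lambda_j(x) := \frac{e^{\psi_j-c_j(x)}}{\sum_i e^{\psi_i-c_i(x)}}.
\end{equation}
Differentiating and using the Cauchy--Schwarz inequality, we find
\begin{equation}
\label{eq:GradWeights}
\nabla\lambda_j = -\lambda_j\Big(\nabla c_j - \sum_i \lambda_i\nabla c_i\Big), \qquad \sum_j |\nabla\lambda_j| \leq k.
\end{equation}
It is essential that this last bound does not involve $N$, $y$ or $\psi$.

\begin{prop}
\label{prop:Tracking}
Let $y_1,\dots,y_N : [0,T] \to \R^d$ be Lipschitz curves starting in $B(0,r)$, with empirical measure $\mu_N(\cdot)$. Let $\nu^0 \in \Pcal(B(0,r))$ have finite entropy, and let $k \geq 1$ and $\theta \geq 0$. Consider maps $g_j : [0,T]\times\Pcal_c(\R^d)\times[0,1]\times\R^d \to \R^d$, Borel in $t$, such that $g_j(\cdot,\delta_0,1,0)$ is bounded and
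\begin{equation}
\label{eq:gLip}
|g_j(t,\nu,\lambda,x)-g_j(t,\nu',\lambda',x')| \leq \ell\big(W_1(\nu,\nu')+\theta|\lambda-\lambda'|+|x-x'|\big).
\end{equation}
Set $\varepsilon(t) := \frac1N\sum_j |\dot y_j(t)-g_j(t,\mu_N(t),1,y_j(t))|$. Then there exist a Lipschitz map $\psi : [0,T] \to \R^N$ and a solution $\nu(\cdot)$ of \eqref{eq:CE} starting from $\nu^0$ with velocity
\begin{equation}
\label{eq:Feedback}
v(t,x) = \sum_j \lambda_j(t,x)\, g_j\big(t,\nu(t),\lambda_j(t,x),x\big),
\end{equation}
where $\lambda_j(t,\cdot)$ are the weights \eqref{eq:Weights} of $(y(t),\psi(t))$, such that for all $t$ and $j$ one has $\int \lambda_j(t,\cdot)\dd\nu(t) = 1/N$ and
\begin{equation}
\label{eq:Tracking}
\begin{aligned}
W_1(\nu(t),\mu_N(t)) \leq I(t) & := \int \sum_j \lambda_j(t,x)|x-y_j(t)| \dd\nu(t)(x) \\
& \leq C\Big( W_1(\nu^0,\mu_N(0)) + \int_0^T \varepsilon(s)\dd s + \theta + \frac{1+\Ent_+(\nu^0)}{k} \Big).
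\end{aligned}
\end{equation}
The constant $C$ depends only on $d,\ell,r,T$, and is non-decreasing in $T$.
\end{prop}

\begin{proof}
\textit{Step 1: choice of the weights.} Given $\nu \in \Pcal_c(\R^d)$ and $y$, we maximise over the hyperplane $\{\sum_j\psi_j = 0\}$ the function
\begin{equation*}
\Psi(\psi) := \int \phi \dd\nu, \qquad \phi(x) := -\log\Big(\frac1N\sum_j e^{\psi_j-c_j(x)}\Big).
\end{equation*}
This is the semi-discrete dual problem of entropic transport, see \cite{PC}. Suppose that $\nu \in \Pcal(K)$ and $y \in K^N$ with $K$ compact. Then $\Psi(0) \geq 0$ and $\Psi(\psi) \leq -\max_j\psi_j+\log N+\max_{K-K}c$. Hence maximisers exist, and they lie in a ball depending only on $K,N,k$. Moreover
\begin{equation*}
\partial_j\Psi = -\int\lambda_j\dd\nu, \qquad \nabla^2\Psi[\zeta,\zeta] = -\int\sum_j\lambda_j\Big(\zeta_j-\sum_i\lambda_i\zeta_i\Big)^2\dd\nu.
\end{equation*}
For $\psi$ in this ball, the weights are bounded from below on $K$. So $\Psi$ is strongly concave there along the hyperplane, uniformly in $(\nu,y)$. Since $\nabla\Psi$ is Lipschitz in $(\nu,y)$, the maximiser $\psi[\nu,y]$ is unique and Lipschitz on $\Pcal(K)\times K^N$. At this point all the $\partial_j\Psi$ are equal, which means that $\int\lambda_j\dd\nu = 1/N$.

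With the choice $\psi = \psi[\nu,y(t)]$, formula \eqref{eq:Feedback} defines a non-local field to which Theorem \ref{thm:WellPosed} applies. Its Lipschitz constant in $\nu$ may be huge, but it will not enter the estimates. Let $\nu(\cdot)$ be the solution starting from $\nu^0$, and put $\psi(t) := \psi[\nu(t),y(t)]$. The measure $\sum_j (\lambda_j\nu(t))\otimes\delta_{y_j(t)}$ is a transport plan between $\nu(t)$ and $\mu_N(t)$, which gives the first inequality in \eqref{eq:Tracking}.

\smallskip
\textit{Step 2: the Lyapunov function.} Let $\Dcal(t)$ be the maximal value of $\Psi$ at time $t$, and set
\begin{equation*}
\Ecal(t) := \Dcal(t)+\Ent(\nu(t))+\log Z, \qquad Z := \int_{\R^d} e^{-c(z)/2}\dd z = \kappa_d\, k^{-d},
\end{equation*}
where $\kappa_d$ depends only on $d$. Notice that $c_j+\log(N\lambda_j) = \psi_j+\phi$. Hence, for any Borel functions $p_j \geq 0$ with $\sum_jp_j = 1$ and $\int p_j\dd\nu(t) = 1/N$,
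\begin{equation}
\label{eq:Primal}
\Dcal(t) = \int\sum_j p_j\big(c_j+\log(N\lambda_j)\big)\dd\nu(t) \leq \int\sum_j p_j\big(c_j+\log(Np_j)\big)\dd\nu(t),
\end{equation}
because $\sum_jp_j\log(p_j/\lambda_j) \geq 0$. Take $p_j = \lambda_j$ in the equality and introduce the probability measures $\nu_j := N\lambda_j\nu(t)$. Applying \eqref{eq:Gibbs} to $\nu_j$ and $c_j/2$, we obtain
\begin{equation}
\label{eq:Coercive}
\Ecal(t) = \frac1N\sum_j\Big(\int c_j\dd\nu_j+\Ent(\nu_j)+\log Z\Big) \geq \frac1{2N}\sum_j\int c_j\dd\nu_j \geq \frac k2\, I(t).
\end{equation}

\smallskip
\textit{Step 3: the initial value.} Write an optimal plan between $\nu^0$ and $\mu_N(0)$ as $\sum_j(q_j\nu^0)\otimes\delta_{y_j(0)}$, with $\sum_jq_j = 1$ and $\int q_j\dd\nu^0 = 1/N$. Partition $\R^d$ into cubes of side $1/k$, and group the indices according to the cube containing $y_j(0)$. There are at most $(2(r+1)k)^d$ non-empty groups. For $j$ in a group $G$ of cardinality $n_G$, set $p_j := \frac1{n_G}\sum_{i \in G}q_i$. These functions are admissible in \eqref{eq:Primal}, and
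\begin{equation*}
\int\sum_jp_jc_j\dd\nu^0 \leq 1+\sqrt d+kW_1(\nu^0,\mu_N(0)).
\end{equation*}
Since $p_j \leq 1/n_G$, we also have
\begin{equation*}
\int\sum_jp_j\log(Np_j)\dd\nu^0 \leq \sum_G\frac{n_G}N\log\frac N{n_G} \leq d\log\big(2(r+1)k\big).
\end{equation*}
The term $d\log k$ is cancelled by $\log Z$, so that
\begin{equation}
\label{eq:Initial}
\Ecal(0) \leq kW_1(\nu^0,\mu_N(0))+\Ent(\nu^0)+C(d,r).
\end{equation}

\smallskip
\textit{Step 4: the cancellation.} Put $G_j(t,x) := g_j(t,\nu(t),\lambda_j(t,x),x)$, so that $v = \sum_j\lambda_jG_j$. The function $\phi$ is smooth in $(\psi,y,x)$, and $\psi(\cdot)$, $y(\cdot)$ and the characteristics of $v$ are Lipschitz in time. Differentiating along the characteristics, we get for almost every $t$
\begin{equation*}
\dot\Dcal = \int\sum_j\lambda_j\big(\langle\nabla c_j,v-\dot y_j\rangle-\dot\psi_j\big)\dd\nu(t) = \int\sum_j\lambda_j\langle\nabla c_j,v-\dot y_j\rangle\dd\nu(t).
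\end{equation*}
Here we used $\int\lambda_j\dd\nu(t) = 1/N$ and $\sum_j\dot\psi_j = 0$. On the other hand, \eqref{eq:GradWeights} gives
\begin{equation*}
\Div v = \sum_j\lambda_j\Div G_j+\sum_j\lambda_j\langle\nabla c_j,v-G_j\rangle
\end{equation*}
Lebesgue-almost everywhere, and therefore $\nu(t)$-almost everywhere. In view of \eqref{eq:Liouville}, the terms containing $v$ disappear from the derivative of $\Ecal$:
\begin{equation}
\label{eq:Cancellation}
\dot\Ecal = \int\sum_j\lambda_j\big(\langle\nabla c_j,G_j-\dot y_j\rangle-\Div G_j\big)\dd\nu(t).
\end{equation}
By \eqref{eq:GradWeights} and \eqref{eq:gLip}, we have $|\Div G_j| \leq d\ell(1+k\theta)$ and
\begin{equation*}
|G_j(t,x)-g_j(t,\mu_N(t),1,y_j(t))| \leq \ell\big(I(t)+\theta+|x-y_j(t)|\big).
\end{equation*}
Inserting these bounds in \eqref{eq:Cancellation} and using \eqref{eq:Coercive}, we find
\begin{equation*}
\dot\Ecal \leq 2k\ell I+k\varepsilon+(d+1)\ell(1+k\theta) \leq 4\ell\Ecal+k\varepsilon+(d+1)\ell(1+k\theta).
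\end{equation*}
Gr\"onwall's lemma, together with \eqref{eq:Coercive} and \eqref{eq:Initial}, now yields \eqref{eq:Tracking}.
\end{proof}

We can now prove our main result.

\begin{thm}
\label{thm:Filippov}
Suppose that \textnormal{\textbf{(F)}} holds, and let $r>0$ and $L \geq 2c_d\ell$. Let $\mu(\cdot)$ solve \eqref{eq:CE} with an arbitrary sublinear Borel velocity $w$ and $\mu(0) \in \Pcal(B(0,r))$. Then for every $\nu^0 \in \Pcal(B(0,r))$ of finite entropy, there exists $\nu(\cdot) \in \Scal_L(\nu^0)$ such that
\begin{equation*}
\begin{aligned}
\sup_{t \in [0,T]}W_1(\mu(t),\nu(t)) \leq C\bigg( & W_1(\mu(0),\nu^0)+\frac{1+\Ent_+(\nu^0)}L \\
& +\int_0^T\!\!\int\dist\big(w(t,x),F(t,\mu(t),x)\big)\dd\mu(t)(x)\dd t \bigg),
\end{aligned}
\end{equation*}
where $C$ depends only on $d,\ell,r,T$ and is non-decreasing in $T$. In particular, for $\mu^0 \in \Pcal(B(0,r))$,
\begin{equation}
\label{eq:Upper}
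\Delta_L(\mu^0) \leq C\,\frac{1+\Ent_+(\mu^0)}L.
\end{equation}
\end{thm}

\begin{proof}
Let $k := L/(2\ell) \geq 1$. Apply Lemma \ref{lem:Sample} with $\delta = 1/k$ and $q(t,x) := \dist(w(t,x),F(t,\mu(t),x))$, and define
\begin{equation*}
g_j(t,\nu,x) := \Pi\big(F(t,\nu,x),w(t,y_j(t))\big).
\end{equation*}
By \eqref{eq:Steiner}, these maps satisfy \eqref{eq:gLip} with $\theta = 0$ and constant $c_d\ell$, and
\begin{equation*}
\varepsilon(t) \leq 2\int q(t,\cdot)\dd\mu_N(t)+2\ell/k.
\end{equation*}
The curve $\nu(\cdot)$ given by Proposition \ref{prop:Tracking} thus obeys the announced estimate. Its velocity $v(t,x)$ is a convex combination of points of $F(t,\nu(t),x)$, and so belongs to this set. Finally, omitting the arguments $(t,\nu(t))$,
\begin{equation*}
v(x)-v(x') = \sum_j\lambda_j(x)\big(g_j(x)-g_j(x')\big)+\sum_j\big(\lambda_j(x)-\lambda_j(x')\big)\big(g_j(x')-g_1(x')\big).
\end{equation*}
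By \eqref{eq:GradWeights} and \textbf{(F)}-$(ii)$, it follows that $\Lip(v(t)) \leq c_d\ell+k\ell \leq L$.
\end{proof}


\subsection{Optimality of the rate}

To bound the gap from below, we need pointwise solutions which split mass.

\begin{lem}
\label{lem:Labels}
Suppose that \textnormal{\textbf{(F)}} holds. Let $g(t,\mu,p,x) \in F(t,\mu,x)$ be Borel in $t$ and uniformly Lipschitz in $(\mu,p,x)$, where $p$ ranges in a Euclidean ball. Let $(X,p)$ be a random vector with $\Law(X) = \mu^0 \in \Pcal_c(\R^d)$. Then the system
\begin{equation*}
\dot Y(t) = g(t,\mu(t),p,Y(t)), \qquad Y(0) = X, \qquad \mu(t) = \Law(Y(t))
\end{equation*}
has a solution, and $\mu(\cdot) \in \Scal(\mu^0)$.
\end{lem}

\begin{proof}
Extend $g$ to all $p$ by projecting onto the ball, and apply Theorem \ref{thm:WellPosed} to the law of $(Y,p)$. The curve $\mu(\cdot)$ solves \eqref{eq:CE} with $v(t,x) = \E[\dot Y(t)\,|\,Y(t) = x]$, which lies in $F(t,\mu(t),x)$ by convexity.
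\end{proof}

\begin{thm}
\label{thm:Lower}
Suppose that \textnormal{\textbf{(F)}} holds and that $F$ is continuous in time. Let $\mu^0 \in \Pcal_c(\R^d)$ be such that $F(0,\mu^0,x)$ is not a singleton for some $x \in \supp(\mu^0)$. Then
\begin{equation*}
\liminf_{L \to +\infty}L\,\Delta_L(\mu^0)>0.
\end{equation*}
If moreover $\mu^0$ has finite entropy, then $\Delta_L(\mu^0)$ is exactly of order $1/L$.
\end{thm}

\begin{proof}
There exist $s>0$ and a ball $B$ with $m := \mu^0(B)>0$, on which $\diam F(0,\mu^0,\cdot) \geq 2s$. Fix an integer $n \geq 1$, and put $\tau := 1/L$ and $h := s\tau/n$. In this proof $L$ is large, depending on $n$, while $C_d$ denotes constants depending only on $d$. For a bounded random vector $Y$, let $[Y] \in \Z^d$ be the componentwise integer part of $Y/h$. We write $H$ for the Shannon entropy of a discrete random variable, and $H(\mu) := H([Y])$ when $\Law(Y) = \mu$.

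\smallskip
\textit{Step 1: functional solutions nearly preserve $H$ up to time $\tau$.} The discrete form of \eqref{eq:Gibbs} gives
\begin{equation*}
\big|H([Y])-H([Y'])\big| \leq H([Y]-[Y']) \leq \E\big|[Y]-[Y']\big|+\log\sum_{i \in \Z^d}e^{-|i|}.
\end{equation*}
Choosing an optimal coupling, we deduce that
\begin{equation}
\label{eq:Hcont}
|H(\mu)-H(\nu)| \leq C_d+W_1(\mu,\nu)/h.
\end{equation}
If $\nu(\cdot) \in \Scal_L(\mu^0)$, then $\nu(\tau)$ is the image of $\mu^0$ under a map which has Lipschitz constant at most $e^{L\tau} \leq 3$, as does its inverse. Both maps send a cell of the grid into at most $C_d$ cells, so that $|H(\nu(\tau))-H(\mu^0)| \leq C_d$. Consequently
\begin{equation}
\label{eq:Hgap}
|H(\mu(\tau))-H(\mu^0)| \leq C_d+\Delta_L(\mu^0)/h \qquad \text{for all } \mu(\cdot) \in \Scal(\mu^0).
\end{equation}

\smallskip
\textit{Step 2: two pointwise solutions with different entropies.} Cover $\supp(\mu^0)$ by the cubes $Q$ of a grid of mesh $\sqrt\tau$, and call $Q$ \textit{active} if it meets $B$. For an active cube, choose $x_Q \in Q\cap B$ and a segment $[a_Q,a_Q+2se_Q] \subset F(0,\mu^0,x_Q)$ with $|e_Q| = 1$. For the other cubes, choose any $x_Q \in Q$ and $a_Q \in F(0,\mu^0,x_Q)$, and set $e_Q := 0$.

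Let $X$ have law $\mu^0$, let $Q$ be the cube containing $X$, and let $\iota \in \{0,1\}$ indicate whether $Q$ is active. Let $\Theta$ be uniform on $\{0,\dots,n-1\}$ and independent of $X$. Choose $\beta(X) \in [0,s)$ such that $\langle X+\tau a_Q,e_Q\rangle+\tau\beta(X) \in s\tau\Z$, and set
\begin{equation*}
p^1 := a_Q+\beta(X)e_Q, \qquad p^2 := p^1+\frac{s\Theta}ne_Q, \qquad Y^i := X+\tau p^i.
\end{equation*}
Both $p^1$ and $p^2$ belong to $F(0,\mu^0,x_Q)$. Let $\mu^i(\cdot) \in \Scal(\mu^0)$ be given by Lemma \ref{lem:Labels} for $(X,p^i)$ and $g = \Pi(F,p)$. By \eqref{eq:Steiner} and the uniform continuity of $F$ on compact sets, the velocities on $[0,\tau]$ differ from $p^i$ by $o(1)$ as $L \to +\infty$, uniformly. Hence $W_1(\mu^i(\tau),\Law(Y^i)) \leq h$ for large $L$.

By independence,
\begin{equation*}
H([Y^1],\iota,\iota\Theta) = H([Y^1],\iota)+\mathbb P(\iota = 1)\log n \geq H([Y^1])+m\log n.
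\end{equation*}
We claim that once $[Y^2]$ is known, the triple $([Y^1],\iota,\iota\Theta)$ can take at most $C_d$ values. Since $|Y^2-X| = O(\tau)$, there are at most $2^d$ possible cubes $Q$. If $Q$ is not active, then $Y^1 = Y^2$ and $\iota\Theta = 0$. If it is active, then $\langle Y^2,e_Q\rangle/h$ is an integer congruent to $\Theta$ modulo $n$, and it lies in a known interval of length $\sqrt d$. This leaves at most $\sqrt d+1$ values for $\Theta$. For each of them, $Y^1 = Y^2-h\Theta e_Q$ lies in one of at most $2^d$ cells. The claim follows, and with it
\begin{equation*}
H([Y^2]) \geq H([Y^1])+m\log n-C_d.
\end{equation*}

Comparing this with \eqref{eq:Hcont} and \eqref{eq:Hgap}, we get $m\log n \leq C_d+2\Delta_L(\mu^0)/h$. If $n$ is chosen so that $m\log n \geq C_d+2$, then $\Delta_L(\mu^0) \geq s/(nL)$ for large $L$. The last assertion follows from \eqref{eq:Upper}.
\end{proof}


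\subsection{Singular initial measures}

For $\alpha \in (0,d]$, we say that $\mu^0$ is \textit{$\alpha$-Frostman} if $\mu^0(B(x,s)) \leq C_0s^\alpha$ for some $C_0$ and all $x,s$. When $\alpha = d$, the density is bounded and \eqref{eq:Upper} applies. For $\alpha<d$, we use an additional structure. Given a subspace $E \subset \R^d$, write $B_E(\rho) := E\cap B(0,\rho)$.

\begin{hypS}
There exist a matrix $A$ and a subspace $E$ with $E+AE+\dots+A^{d-1}E = \R^d$, a number $\rho>0$, and a map $b(t,\mu,x)$ which is Borel in $t$ and $\ell$-Lipschitz in $(\mu,x)$, such that for all $(t,\mu,x)$
\begin{equation*}
b(t,\mu,x)+B_E(\rho) \subset F(t,\mu,x) \subset Ax+E.
\end{equation*}
\end{hypS}

The case $A = 0$, $E = \R^d$ is that of fully actuated agents. Agents who control their acceleration provide another instance, see Section \ref{section:Example}.

\begin{thm}
\label{thm:Singular}
Suppose that \textnormal{\textbf{(F)}} and \textnormal{\textbf{(S)}} hold, and let $\alpha \in (0,d)$. Then every $\alpha$-Frostman measure $\mu^0 \in \Pcal_c(\R^d)$ satisfies
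\begin{equation*}
\limsup_{L \to +\infty}\frac L{\log L}\,\Delta_L(\mu^0)<+\infty,
\end{equation*}
and there is such a measure for which this upper limit is positive.
\end{thm}

\begin{proof}
Below, $L$ is large, and the constants $C$ depend neither on $L$ nor on the curve $\mu(\cdot) \in \Scal(\mu^0)$ to be approximated. We shall use the implication
\begin{equation}
\label{eq:Margin}
p+B_E(\delta) \subset F(t,\bar\nu,x) \quad \text{and} \quad \ell W_1(\nu,\bar\nu) \leq \delta \qquad \Longrightarrow \qquad p \in F(t,\nu,x).
\end{equation}
Indeed, suppose that the projection $q$ of $p$ onto $F(t,\nu,x)$ differs from $p$. Then $p-q \in E$, and the point $p+\delta(p-q)/|p-q|$ of $F(t,\bar\nu,x)$ is at distance more than $\delta$ from $F(t,\nu,x)$. This contradicts \textbf{(F)}-$(iii)$.

\smallskip
\textit{Step 1: random translations of small pieces.} Set
\begin{equation*}
s := L^{-2(d+2)/\alpha}, \qquad h := s/L, \qquad t_0 := h/L.
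\end{equation*}
Consider a grid of cubes $Q$ of side $s$ and centres $x_Q$, and keep those which meet $\supp(\mu^0)$. Let $Q^\circ$ be the set of points at distance at least $2h$ from $\R^d\setminus Q$. By averaging over translations of the grid, we may assume that $\mu^0(\bigcup_Q Q^\circ) \geq 1-4d/L$. Put $\chi_Q(x) := \min\{1,\dist(x,\R^d\setminus Q)/h\}$.

Let $\pi_E$ be the orthogonal projection onto $E$. By the rank condition in \textbf{(S)}, the Gramian $\mathcal G := \int_0^{t_0}e^{tA}\pi_Ee^{tA^\top}\dd t$ is invertible. Since it is analytic in $t_0$, we have $\|\mathcal G^{-1}\| \leq Ct_0^{-n}$ for some fixed integer $n$. The $E$-valued control $w_\xi(t) := \pi_Ee^{(t_0-t)A^\top}\mathcal G^{-1}\xi$ satisfies $\int_0^{t_0}e^{(t_0-t)A}w_\xi(t)\dd t = \xi$.

Let the vectors $\xi_Q$ be independent and uniform in $B(0,st_0^n)$, and let $\beta(t,x) := b(t,\mu^0,x)-Ax \in E$. On $[0,t_0]$, let $\nu(\cdot)$ be the random curve starting from $\mu^0$ with velocity
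\begin{equation*}
b(t,\mu^0,x)+\sum_Q\chi_Q(x)\big(\beta(t,x_Q)-\beta(t,x)+w_{\xi_Q}(t)\big).
\end{equation*}
The sum takes values in $B_E(Cs) \subset B_E(\rho/2)$, and its Lipschitz constant is at most $C+Cs/h \leq CL$. Points of $\supp(\mu^0)$ move by at most $Ct_0 \leq h$. By \eqref{eq:Margin} with $\delta = \rho/2$, this velocity belongs to $V_{CL}(t,\nu(t))$.

A point $x \in Q^\circ\cap\supp(\mu^0)$ stays in $\{\chi_Q = 1\}$. It therefore reaches $e^{t_0A}x+a_Q+\xi_Q$ at time $t_0$, where $a_Q$ is deterministic. Let $\nu^\circ$ be the image under these maps of the normalised restriction of $\mu^0$ to $\bigcup_Q Q^\circ$. It is within $C/L$ of $\nu(t_0)$ in total variation. Its expectation $\bar\nu^0$ has a density bounded by $C(st_0^n)^{-d}$, so that
\begin{equation*}
\Ent(\bar\nu^0) \leq C\log L, \qquad W_1(\bar\nu^0,\mu(t_0)) \leq C/L.
\end{equation*}

\smallskip
\textit{Step 2: steering the expectation.} Let $\theta := \log L/L$ and $F_\theta := (1-\theta)F+\theta b$. This map satisfies \textbf{(F)} with the same constant $\ell$. Moreover $d_H(F_\theta,F) \leq \theta\ell$ and $F_\theta+B_E(\theta\rho) \subset F$. Theorem \ref{thm:Filippov}, applied to $F_\theta$ on $[t_0,T]$, provides a curve $\bar\nu(\cdot)$ starting from $\bar\nu^0$, driven by an $L$-Lipschitz field $\bar v(t,x) \in F_\theta(t,\bar\nu(t),x)$, such that
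\begin{equation*}
\sup_{t \in [t_0,T]}W_1(\bar\nu(t),\mu(t)) \leq C\log L/L.
\end{equation*}
Let $X_t$ be the flow of $\bar v$ from time $t_0$, which is deterministic. We extend $\nu(\cdot)$ by $\nu(t) := (X_t)_\#\nu(t_0)$. All the characteristics involved stay in a fixed ball and have speed at most $C$.

\smallskip
\textit{Step 3: choice of a realisation.} For a Borel set $O$, the quantity $(X_t)_\#\nu^\circ(O)$ has mean $\bar\nu(t)(O)$. It is a sum of independent variables with values in $[0,m_Q]$, where $\sum_Qm_Q = 1$ and $m_Q \leq 2\mu^0(Q) \leq Cs^\alpha$. Its standard deviation is thus at most $Cs^{\alpha/2} = CL^{-d-2}$.

Let $O$ range over $O(L^d)$ cubes of side $1/L$ covering the fixed ball, and let $t$ range over $O(L)$ times spaced by $1/L$. There is a realisation of $(\xi_Q)$ for which the absolute deviations sum to at most $C/L$. For this realisation, $W_1((X_t)_\#\nu^\circ,\bar\nu(t)) \leq C/L$ at the selected times. Since speeds are bounded and $\nu^\circ$ is close to $\nu(t_0)$ in total variation,
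\begin{equation*}
\sup_{t \in [t_0,T]}W_1(\nu(t),\bar\nu(t)) \leq C/L \leq \theta\rho/\ell.
\end{equation*}
By \eqref{eq:Margin}, we get $\bar v(t,x) \in F(t,\nu(t),x)$. Hence $\nu(\cdot) \in \Scal_{CL}(\mu^0)$ and $\Delta_{CL}(\mu^0) \leq C\log L/L$, which proves the first assertion.

\smallskip
\textit{Step 4: a measure requiring the logarithm.} Fix $\gamma>0$ with $1+2\gamma<d/\alpha$. We build a Cantor measure, starting from the unit cube and $r_0 := 1$. Each cube of generation $i$ has side $r_i$ and mass $r_i^\alpha$. Cut it into $q_i^d$ \textit{cells} of side $a_i := r_i/q_i$, and keep in each cell the concentric cube of side $r_{i+1} := r_iq_i^{-d/\alpha}$. The integer $q_i \geq 2$ is taken so large that $r_{i+1} \leq a_i^{1+2\gamma}$.

Let $\mu^0$ be the limit measure. A ball of radius $s \in [a_i,r_i]$ has mass at most $C(s/r_i)^dr_i^\alpha \leq Cs^\alpha$. A ball of radius $s \in [r_{i+1},a_i]$ has mass at most $Cr_{i+1}^\alpha \leq Cs^\alpha$. So $\mu^0$ is $\alpha$-Frostman.

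Let $M \geq \rho$ bound the speeds along all solutions starting from $\mu^0$, and let $e \in E$ be a unit vector. Let $\mu(\cdot)$ be given by Lemma \ref{lem:Labels} with $g = b+p\rho e$, where $p = \pm1$ is a fair sign independent of $X$. For large $i$, set
\begin{equation*}
a := a_i, \qquad \tau := a/(8M), \qquad L := \gamma\log(1/a)/\tau.
\end{equation*}
Up to time $\tau$ and along any solution, the mass of each cell stays within $a/4$ of its centre. In $\mu(\tau)$, this mass is split into two halves whose mutual distance is at least $2\rho\tau-\sqrt d\,r_{i+1}-\ell a\tau \geq \rho\tau$. For $\nu(\cdot) \in \Scal_L(\mu^0)$, it is instead carried at time $\tau$ by a set of diameter at most
\begin{equation*}
\sqrt d\,r_{i+1}e^{L\tau} \leq \sqrt d\,a^{1+\gamma} = o(\tau).
\end{equation*}
The $\rho\tau/4$-neighbourhood of this set lies in the cell and meets at most one of the two halves. Any transport plan must therefore move half of the mass by at least $\rho\tau/4$, and $\Delta_L(\mu^0) \geq \rho\tau/8$. Since $\tau \sim \gamma\log L/L$ as $i \to +\infty$, the proof is complete.
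\end{proof}


\section{Lipschitz feedbacks for a Bolza problem}
\label{section:OCP}

We now turn to the optimal control problem
\begin{equation*}
(\Pcal) \quad \left\{
\begin{aligned}
\inf_{u} ~ & \Big[ J(\mu,u)+\varphi(\mu(T)) \Big], \qquad J(\mu,u) := \int_0^T\!\!\int f_0\big(t,\mu(t),u(t,x),x\big)\dd\mu(t)(x)\dd t, \\
\text{s.t.} ~ & \partial_t\mu(t)+\Div\big(f(t,\mu(t),u(t,\cdot),\cdot)\mu(t)\big) = 0, \qquad \mu(0) = \mu^0.
\end{aligned}
\right.
\end{equation*}

\begin{hypB}
The control set $U$ is a non-empty compact convex subset of a Euclidean space, of diameter at most $D$, where $D \geq 1$. The map $\hat f := (f,f_0)$, with values in $\R^d\times\R$, is Borel in $t$ and $\ell$-Lipschitz in $(\mu,u,x)$ for the sum of the distances, and $|\hat f(t,\delta_0,u,0)| \leq \ell$. The final cost $\varphi$ is $\ell$-Lipschitz for $W_1$.
\end{hypB}

A \textit{relaxed pair} $(\mu,\sigma)$ is obtained by replacing $u$ with a Borel map $\sigma : [0,T]\times\R^d \to \Pcal(U)$, with the convention $\hat f(t,\mu,\sigma,x) := \int_U\hat f(t,\mu,u,x)\dd\sigma(u)$. Let $\Vcal(\mu^0)$ be the value of $(\Pcal)$ over relaxed pairs. This is the Eulerian formulation of \cite{CLOS}. Let $\Vcal_L(\mu^0)$ be the value over \textit{$L$-Lipschitz pairs} $(\mu,u)$, for which $u : [0,T]\times\R^d \to U$ is Borel and $\Lip(u(t,\cdot)) \leq L$.

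\begin{thm}
\label{thm:Bolza}
Suppose that \textnormal{\textbf{(B)}} holds, and let $\mu^0 \in \Pcal(B(0,r))$ have finite entropy. For every relaxed pair $(\mu,\sigma)$ and every $L \geq 1$, there is an $L$-Lipschitz pair $(\nu,u)$ such that
\begin{equation}
\label{eq:Bolza}
\sup_{t \in [0,T]}W_1(\mu(t),\nu(t))+\big(J(\nu,u)-J(\mu,\sigma)\big)_+ \leq C\,\frac{1+\Ent_+(\mu^0)}{L^\kappa}.
\end{equation}
Here $\kappa = 1$ if $f$ is affine and $f_0$ convex with respect to $u$, while $\kappa = 1/2$ in general. The constant $C$ depends only on $d,\ell,r,T,D$. Consequently, up to enlarging $C$,
\begin{equation*}
0 \leq \Vcal_L(\mu^0)-\Vcal(\mu^0) \leq C\big(1+\Ent_+(\mu^0)\big)L^{-\kappa}.
\end{equation*}
\end{thm}

\begin{proof}
Supports and running costs are uniformly bounded, so we may assume that $L \geq 4D^2$.

\smallskip
\textit{Step 1: a regular relaxed pair.} Fix $k \geq 1$ and $\theta \in [0,1]$. Apply Lemma \ref{lem:Sample} with $\delta = 1/k$ and $q(t,x) := f_0(t,\mu(t),\sigma(t,x),x)$, and put $\sigma_j(t) := \sigma(t,y_j(t))$. Fix $u_0 \in U$ and let $h_a(u) := u_0+a(u-u_0)$. For $\lambda \in [0,1]$, define
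\begin{equation*}
\sigma_j^\lambda(t) := \sigma_j(t)+\int_0^\theta\big((h_{s/\theta})_\#\sigma_j(t)-\sigma_j(t)\big)\,p(s,\lambda)\dd s, \qquad p(s,\lambda) := \frac{(1-\lambda)e^s}{(\lambda+(1-\lambda)e^s)^2}.
\end{equation*}
On $[0,1]^2$, one has $0 \leq p \leq 1$, $|\partial_\lambda p| \leq 4$ and $p(s,1) = 0$. Thus $\sigma_j^\lambda(t) \in \Pcal(U)$, and it equals $\sigma_j(t)$ when $\lambda = 1$ or $\theta = 0$.

The maps $g_j(t,\nu,\lambda,x) := f(t,\nu,\sigma_j^\lambda(t),x)$ satisfy \eqref{eq:gLip} with $4D\theta$ in place of $\theta$, and $\varepsilon(t) \leq \ell/k$. Proposition \ref{prop:Tracking} yields a relaxed pair $(\bar\nu,\varsigma)$ starting from $\mu^0$, with
\begin{equation*}
\varsigma(t,x) := \sum_j\lambda_j(t,x)\,\sigma_j^{\lambda_j(t,x)}(t).
\end{equation*}
Since $\int\lambda_j\dd\bar\nu(t) = 1/N$, its running cost at time $t$ differs from $\frac1N\sum_jq(t,y_j(t))$ by at most $\ell(2I(t)+1/k+4D\theta)$. Therefore
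\begin{equation}
\label{eq:Intermediate}
\sup_{t \in [0,T]}W_1(\mu(t),\bar\nu(t))+|J(\bar\nu,\varsigma)-J(\mu,\sigma)| \leq C\Big(\theta+\frac{1+\Ent_+(\mu^0)}k\Big).
\end{equation}

\smallskip
\textit{Step 2: the affine and convex case.} Take $\theta := 0$ and $k := L/D$, and let $u(t,x)$ be the barycentre of $\varsigma(t,x)$. It is $L$-Lipschitz in $x$ by \eqref{eq:GradWeights}, and it generates the curve $\bar\nu(\cdot)$. Jensen's inequality gives $J(\bar\nu,u) \leq J(\bar\nu,\varsigma)$, which proves \eqref{eq:Bolza} with $\kappa = 1$.

\smallskip
\textit{Step 3: the general case.} Take $\theta := 1/\sqrt L$ and $k := \sqrt L/(2D)$. We write $\varsigma(t,\cdot)$ as an average of $L$-Lipschitz feedbacks, using the classical random utility representation of the weights \eqref{eq:Weights}, see \cite{McFadden}. If $\gamma_1,\dots,\gamma_N$ are independent standard Gumbel variables and $a \in \R^N$, then $a_j+\gamma_j$ is the largest of the numbers $a_i+\gamma_i$ with probability $e^{a_j}/\sum_ie^{a_i}$.

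Fix $t$, and set
\begin{equation*}
\Gamma_j(x) := \big(\psi_j-c_j(x)+\gamma_j\big)-\max_{i \neq j}\big(\psi_i-c_i(x)+\gamma_i\big).
\end{equation*}
These functions are $2k$-Lipschitz, and at each point at most one of them is positive. Subtracting $s$ from $\psi_j$ in the representation above gives
\begin{equation*}
\mathbb P(\Gamma_j(x)>s) = \frac{\lambda_j(x)}{\lambda_j(x)+(1-\lambda_j(x))e^s},
\end{equation*}
so that $\Gamma_j(x)$ has density $\lambda_j(x)\,p(\cdot,\lambda_j(x))$. Let $\mathsf u_j$ have law $\sigma_j(t)$ and be independent of $(\gamma_i)$, and define
\begin{equation*}
\mathsf u(x) := u_0+\sum_j\min\big\{1,\Gamma_j(x)_+/\theta\big\}(\mathsf u_j-u_0).
\end{equation*}
The terms of this sum are non-zero on disjoint open sets. Hence $\mathsf u$ takes values in $U$, and $\Lip(\mathsf u) \leq 2kD/\theta = L$. By the definition of $\sigma_j^\lambda$, the law of $\mathsf u(x)$ is $\varsigma(t,x)$ for every $x$.

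Let $\Ucal$ be the set of $L$-Lipschitz maps from $\R^d$ to $U$. It is compact and metrisable for locally uniform convergence. We have shown that
\begin{equation*}
\hat f(t,\bar\nu(t),\varsigma(t,\cdot),\cdot) = \E\,\hat f(t,\bar\nu(t),\mathsf u(\cdot),\cdot) \in \co\big\{\hat f(t,\bar\nu(t),u(\cdot),\cdot) : u \in \Ucal\big\}.
\end{equation*}
Consider the system in the variables $(x,z) \in \R^{d+1}$ with control set $\Ucal$, initial datum $\mu^0\otimes\delta_0$ and velocity $\hat f(t,\nu,u(x),x)$, where $\nu$ is the $x$-marginal of the state. The mean of $z$ at time $T$ is the running cost $J$. By Theorem \ref{thm:Relax}, there are $L$-Lipschitz pairs whose trajectories and costs are arbitrarily close to those of $(\bar\nu,\varsigma)$. Together with \eqref{eq:Intermediate}, this proves \eqref{eq:Bolza} with $\kappa = 1/2$.
\end{proof}

As \eqref{eq:Bolza} controls the whole trajectory, any running or final constraint satisfied by $\mu(\cdot)$ is satisfied by $\nu(\cdot)$ up to the same error in $W_1$. The next result shows that both exponents are optimal in the worst case. Unlike in Theorem \ref{thm:Lower}, the examples depend on $L$.

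\begin{prop}
\label{prop:Sharp}
For each $L \geq 1$, there are two problems in dimension one satisfying \textnormal{\textbf{(B)}}, in which $\ell$, $T$, $U$ and the bounded density $\mu^0$ do not depend on $L$, with the following properties. In the first, $f$ is affine and $f_0$ convex in $u$, and $\Vcal_L(\mu^0)-\Vcal(\mu^0) \geq 1/(128L)$. In the second, $\Vcal_L(\mu^0)-\Vcal(\mu^0) \geq 1/(2\pi^2\sqrt L)$.
\end{prop}

\begin{proof}
In both cases $U = [-1,1]$, $\varphi = 0$, and $\mu^0$ is uniform on $[0,1]$.

For the first problem, take $T = 3$ and $f = u$, and let $a(t) := \dist(t-1,\frac2L\Z)$. Let $\mu^*(\cdot)$ be the admissible curve which gathers all the mass at the origin during $[0,1]$ and equals $\frac12(\delta_{-a(t)}+\delta_{a(t)})$ afterwards. With $f_0 := W_1(\mu,\mu^*(t))$, we have $\Vcal(\mu^0) = 0$.

The functional $G(\nu) := \iint|x-x'|\dd\nu(x)\dd\nu(x')$ is $2$-Lipschitz for $W_1$, and $G(\mu^*(t)) = a(t)$ for $t \geq 1$. Along an $L$-Lipschitz pair, $G(\nu(t+1/L)) \leq 3G(\nu(t))$. Set $w(t) := W_1(\nu(t),\mu^*(t))$. Since $a(t+1/L) = 1/L-a(t)$, we obtain
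\begin{equation*}
\big(1/L-4a(t)\big)_+ \leq 2w(t+1/L)+6w(t) \qquad \text{for } t \in [1,2].
\end{equation*}
The integral of the left-hand side is at least $\lfloor L\rfloor/(8L^2) \geq 1/(16L)$. Hence $\int_0^3w(t)\dd t \geq 1/(128L)$.

For the second problem, take $T = 1$, $f = 0$ and
\begin{equation*}
f_0 := 1-|u|+u\,a(x), \qquad a(x) := \frac{\sin(2\pi nx)}{2\pi n}, \qquad n := \lceil\sqrt L\,\rceil.
\end{equation*}
The control $u = -\mathrm{sign}(a)$ has cost $-1/(\pi^2n)$. For Lipschitz controls, we argue as in the theory of phase transitions \cite{Modica}. The function $\Lambda(u) := 2u-u|u|$ satisfies $|\Lambda(u)-u| \leq 1-|u|$ and $\Lambda'(u) = 2(1-|u|)$. The primitive of $a$ vanishing at $0$ also vanishes at $1$, and it is bounded by $1/(2\pi^2n^2)$. Integrating $\Lambda(u)a$ by parts, we get for every $L$-Lipschitz $u$
\begin{equation*}
\Big|\int_0^1ua\dd x\Big| \leq \Big(\frac1{2\pi n}+\frac L{\pi^2n^2}\Big)\int_0^1(1-|u|)\dd x \leq \int_0^1(1-|u|)\dd x.
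\end{equation*}
Thus $\Vcal_L(\mu^0) \geq 0$, and we conclude since $n \leq 2\sqrt L$.
\end{proof}


\section{Example of application}
\label{section:Example}

We consider a variant of the evacuation problem with soft congestion of \cite[Section 5]{BF20}, in which a common feedback is broadcast to the whole crowd. An agent has position $x \in \R^n$ and velocity $w \in \R^n$, and follows
\begin{equation*}
\dot x = w, \qquad \dot w = (\Phi\star\mu)(x,w)+\big(1-\eta\,(\chi\star\mu)(x)\big)u, \qquad |u| \leq 1.
\end{equation*}
The interaction kernel $\Phi : \R^{2n} \to \R^n$ and the congestion kernel $\chi : \R^n \to [0,1]$ are Lipschitz. The convolution $\chi\star\mu$ acts on positions only, and $\eta \in [0,1]$. Given a safe region $\Omega$, an exit $\Sigma$ and a weight $\omega \geq 0$, the planner minimises
\begin{equation*}
\int_0^T\!\!\int\big(\dist(x,\Omega)+\omega|u(t,x,w)|^2\big)\dd\mu(t)\dd t+\int\dist(x,\Sigma)\dd\mu(T).
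\end{equation*}
The sets of admissible velocities have empty interior in $\R^{2n}$, and for $\eta = 1$ they may collapse to a point. Hypotheses \textbf{(F)} and \textbf{(B)} hold nonetheless.

Suppose first that $\mu^0 \in \Pcal_c(\R^{2n})$ has finite entropy. By Theorem \ref{thm:Bolza}, restricting to $L$-Lipschitz feedbacks increases the optimal cost by $O(1/L)$, for any horizon and any interaction strength. A feedback achieving this bound is
\begin{equation*}
u(t,x,w) = \sum_j\lambda_j(t,x,w)\,u_j(t),
\end{equation*}
where the $u_j(\cdot)$ are the controls of finitely many sampled agents. By Theorem \ref{thm:Lower}, the gap $\Delta_L(\mu^0)$ is exactly of order $1/L$ provided that $\eta\,(\chi\star\mu^0)<1$ somewhere on the support of $\mu^0$.

Suppose next that the crowd starts at rest, so that $\mu^0 = m^0\otimes\delta_0$, where $m^0$ has a bounded and compactly supported density. This measure has infinite entropy, but it is $n$-Frostman. If $\eta<1$, then \textbf{(S)} holds with
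\begin{equation*}
A(x,w) = (w,0), \qquad E = \{0\}\times\R^n, \qquad b = (w,\Phi\star\mu), \qquad \rho = 1-\eta.
\end{equation*}
Theorems \ref{thm:Lower} and \ref{thm:Singular} give $c/L \leq \Delta_L(\mu^0) \leq C\log L/L$ for large $L$. In this case every $L$-Lipschitz admissible velocity comes from a $CL$-Lipschitz feedback. Hence for $\omega = 0$ the loss in value is $O(\log L/L)$.


\section{Future work}

We do not know whether the upper bound of Theorem \ref{thm:Singular} holds without hypotheses \textbf{(S)}. Our proof uses them to create a density in expectation, and to absorb the fluctuations of the non-local term. It would also be useful to enforce state constraints exactly under an inward pointing condition, without degrading the rate. Finally, our example for the exponent $1/2$ relies on a running cost, and the optimal exponent for non-convex Mayer problems remains to be determined.


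\end{document}
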